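# Superpolynomial Lower Bounds for Quasi-Random Fourier Approximations of the Log-Hilbert-Schmidt Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many Fourier frequencies are needed to approximate the Log-Hilbert-Schmidt (Log-HS) distance between covariance operators, uniformly over all images. We consider the Gaussian kernel on the unit ball of $\mathbb R^n$, regularization $\gamma\le1$, and additive error $\varepsilon\le1/3$. Random features need $O(n/(\varepsilon\gamma)^4)$ frequencies. We prove that the Halton features used by Minh, San Biagio, Bazzani, and Murino need $n^{\Theta(L/\log L)}$, whenever $L=\log(1/\varepsilon\gamma)$ lies between a large constant and a small power of $n$. For $L\le\log n$, the lower bound extends to lattice rules and to Sobol' points, even with Owen's scrambling, under a mild condition on their one-dimensional marginals. The proof constructs images whose exact distance is nearly zero but whose approximate distance, for small $\gamma$, is at least one. We also show that, for large $n$ and $n^2\le D\le\exp(n^{1/3})$ frequencies, these constructions approximate the kernel itself worse than random features do, by a factor of order at least $\sqrt n$ in the uniform norm.

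## 1 INTRODUCTION

An image with $n$ features at each pixel can be represented by the covariance operator of those features in a reproducing kernel Hilbert space. Two such operators, regularized by $\gamma I$, can be compared in the Log-HS distance [14]. To make this scalable, Minh, San Biagio, Bazzani, and Murino [13] replace the feature map by a Fourier feature map with $D$ frequencies, and show that the resulting distance converges to the exact one as $D\to\infty$.

They propose two choices of frequencies. One is random. The other is derived from the Halton sequence and requires no sampling. Their convergence theorem treats the two alike, and their experiments use both with up to $n=640$ features. In this work, we show that the two choices have very different worst-case complexity.

**Approximate Log-HS distance.** We work with the Gaussian kernel on the unit ball and ask for error $\varepsilon$ on all pairs of images. For random frequencies, the convergence theorem can be given a rate that is polynomial in $n$, $1/\varepsilon$, and $1/\gamma$. *Our first main result is that no such rate holds for Halton frequencies.* With $L=\log(1/\varepsilon\gamma)$, the necessary and sufficient number of them is $n^{\Theta(L/\log L)}$, provided $\varepsilon\le1/3$, $\gamma\le1$, and $C\le L\le n^c$. The exponent grows as $\gamma$ decreases even when $\varepsilon=1/3$, because the logarithm magnifies small defects of the frequencies.

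**Approximate Gaussian kernel.** In fixed dimension, quasi-random features eventually converge faster than random ones. *Our second main result is that, for large $n$, their uniform kernel error is larger throughout the range $n^2\le D\le\exp(n^{1/3})$.*

**Contributions of this work.** Both lower bounds come from one property: along the sequence of frequencies, many coordinates have a large Fourier coefficient. Halton points, lattice rules, and digital nets have this property when their one-dimensional marginals are reasonably uniform. For this whole class we prove the kernel lower bound and, for $L\le\log n$, the Log-HS lower bound. We complement them with upper bounds and a quantitative form of the convergence theorem of [13].

**Previous and related work.** Random Fourier features are due to [19], and their uniform error was analyzed in [20]. Lower bounds on their relative error for kernel distances appear in [4]. Rates for estimating Log-HS distances between Gaussian processes from samples appear in [12].

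Quasi-random features were introduced in [3], where it is noted that the classical discrepancy bounds improve on Monte Carlo only when $D$ is exponential in $n$. The results closest to ours are uniform kernel error bounds of order $(\log D)^{2n+1}/D$ in fixed dimension, for Halton points [10] and scrambled nets [9]. These papers also report that Halton features deteriorate experimentally as $n$ grows. Poor low-dimensional projections of quasi-random sequences have long been observed [16], while positive results in high dimension are known for weighted discrepancy [8] and for the variance on a single integrand [18]. We know of no earlier superpolynomial lower bound for these feature maps on a ball of fixed radius, for either the kernel or the Log-HS distance.

Our counting step is the pigeonhole argument behind the Hamming bound for codes, combined with an inequality of Halász-Montgomery type [15]. Lemma 2 uses the classical proof of Newton's inequalities; see [7] for related estimates. The upper bounds use moment matching as in [5], [6], and Halton's counting argument [17].

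**Organization.** Section 2 fixes the setting. Section 3 treats the Log-HS distance and Section 4 the kernel. Section 5 discusses limitations. All proofs are in the Appendices.

## 2 COVARIANCE OPERATORS AND FOURIER FEATURE MAPS

### 2.1 Exact and approximate distances

Let $\mathcal X$ be the closed unit ball of $\mathbb R^n$, and let $K(z)=e^{-\|z\|^2/2}$. Let $\Phi$ be a feature map of the kernel $K(x-y)$. An *image* is a matrix $\mathbf x=[x_1,\dots,x_m]$ with columns, or *pixels*, in $\mathcal X$. Its covariance operator is
$$C_{\mathbf x}=\tfrac1m\Phi(\mathbf x)J_m\Phi(\mathbf x)^*,\qquad J_m=I_m-\tfrac1m\mathbf 1\mathbf 1^T.$$
Throughout, $0<\gamma\le1$. The Log-HS distance is
$$d(\mathbf x,\mathbf y)=\|\log(C_{\mathbf x}+\gamma I)-\log(C_{\mathbf y}+\gamma I)\|_{\rm HS}.$$

An $n\times D$ frequency matrix $W=(\omega_1,\dots,\omega_D)$ defines
$$\hat\Phi(x)=\frac{(\cos W^Tx;\ \sin W^Tx)}{\sqrt D},\qquad \hat K(z)=\frac1D\sum_{j=1}^D\cos(\omega_j\cdot z).$$
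Replacing $\Phi$ by $\hat\Phi$ gives $\hat C_{\mathbf x}$ and the approximate distance $\hat d$ of [13]. We measure the errors by
$$\mathcal E_\gamma(W)=\sup_{\mathbf x,\mathbf y}|\hat d(\mathbf x,\mathbf y)-d(\mathbf x,\mathbf y)|,\qquad \eta(W)=\sup_{\|z\|\le2}|\hat K(z)-K(z)|.$$
The first supremum is over pairs of images with a common, arbitrary number of pixels.

### 2.2 Structured frequencies

*Random* frequencies are independent standard Gaussian vectors. *Quasi-random* frequencies have coordinates $\omega_{jl}=\psi^{-1}(t_{jl})$, where $\psi$ is the standard normal distribution function and $t_1,\dots,t_D\in(0,1)^n$.

For the *Halton matrix* $H_{n,D}$, let $p_l$ be the $l$th prime, write $j=\sum_{i\ge0}c_ip_l^i$ in base $p_l$, and set $t_{jl}=\sum_{i\ge0} c_ip_l^{-i-1}$.

We equip $\mathbb C^D$ with $\langle f,g\rangle=\frac1D\sum_jf(j)\overline{g(j)}$ and the associated norm. The $l$th row of $W$ is denoted $w_l$.

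**Definition 1.** Let $0<\beta\le1$. The matrix $W$ is *$\beta$-structured* if its column indices can be identified with distinct elements of an abelian group $G$, with $|G|\le D/\beta$, so that at least $\beta n$ rows satisfy
$$\|w_l\|\le2,\qquad|\langle w_l,\chi_l\rangle|\ge\beta$$
for some character $\chi_l$ of $G$. We call these rows *aligned* and fix one $\chi_l$ for each.

Call a row of a quasi-random matrix *regular* if $\|w_l\|\le2$ and at least $D/16$ of the $t_{jl}$ lie in $[1/8,1/4]$. A perfectly uniform marginal would give $1$ and $D/8$.

**Proposition 1.** *Let $n$ be sufficiently large. A quasi-random matrix with at least $n/2$ regular rows is $10^{-3}$-structured in each of the following cases.*

1. *$t_{jl}=j\kappa_l+\kappa_l'\bmod1$ for real numbers $\kappa_l,\kappa'_l$.*
2. *$W=H_{n,D}$.*
3. *The indices are distinct elements of $\mathbb F_p^r$, with $p$ prime and $p^r\le2D$, and each leading digit $\lfloor pt_{jl}\rfloor$ is an affine function of the index.*

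*All rows of $H_{n,D}$ are regular if $D\ge n^2$. In general, a row is regular if $D\ge32$, each interval $[i/D,(i+1)/D)$, $0\le i<D$, contains one of its points, and no point is within $e^{-D/2}$ of $0$ or $1$.*

Case 1 covers shifted rank-one lattice rules. Case 3 covers digital nets, including Sobol' points. It also covers their Owen scramblings in base 2, which at most flip the leading digit of each coordinate.

## 3 APPROXIMATE LOG-HS DISTANCE

We first make the convergence theorem of [13] quantitative.

**Theorem 1.** *Every $W$ satisfies*
$$\eta(W)/4\le\mathcal E_\gamma(W)\le6\sqrt{\eta(W)}/\gamma.$$
*Random frequencies satisfy $\mathbb E\,\eta(W)\le8\sqrt{n/D}$. Hence they give $\mathcal E_\gamma(W)\le\varepsilon$ with probability at least $1/2$ once $D\ge n(24/\varepsilon\gamma)^4$.*

**Key theoretical question I.** Do polynomially many quasi-random frequencies also suffice?

They do not. Every polynomial budget admits images that are almost indistinguishable in the exact distance but are separated by its approximation.

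**Theorem 2.** *Let $a\ge2$ be an integer and let $D\le n^a$. Assume one of the following.*

1. *$W$ is $\beta$-structured and $n\ge a^{C_0a}$, where $C_0=C_0(\beta)$ is sufficiently large.*
2. *$W=H_{n,D}$, $D\ge n^2$, and $n\ge a^{C_0}$, where $C_0$ is a sufficiently large absolute constant.*

*Then for every $0<\gamma\le1$ there is a pair of images with*
$$\hat d\ge\min\{1,\ a^{-C_0a}\gamma^{-1/2}\},\qquad d\le6n^{-1/12}\min\{1,\hat d\}.$$

The mechanism is as follows. Take $k=4a$. There are many more $k$-subsets of coordinates than characters of $G$, so many subsets produce the same product of characters. Perturbations of an image along these subsets are orthogonal for the exact kernel, but add coherently for the approximate one. Using many characters at once makes this defect have high rank. Part of it then lies where the covariance eigenvalues are at most $\gamma$, and there the logarithm has slope at least $1/(2\gamma)$.

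**Theorem 3.** *Let $0<\varepsilon\le1/3$, $0<\gamma\le1$, and $L=\log(1/\varepsilon\gamma)$.*

1. *There are absolute constants $c,C>0$ such that, if $C\le L\le n^c$, then*
$$\mathcal E_\gamma(H_{n,D})>\varepsilon\quad\text{for all }D\le n^{cL/\log L},$$
$$\mathcal E_\gamma(H_{n,D})\le\varepsilon\quad\text{for all }D\ge n^{CL/\log L}.$$
2. *There are $c,C>0$ depending only on $\beta$ such that, if $C\le L\le\log n$, then every $\beta$-structured $W$ with $\mathcal E_\gamma(W)\le\varepsilon$ has $D>n^{cL/\log L}$.*

**Implications of Theorems 2 and 3.** For $\varepsilon=1/3$ and $\gamma=3/n$, random features need $O(n^5)$ frequencies, whereas structured features need $n^{\Omega(\log n/\log\log n)}$. Rotating the frequencies does not help, since $\mathcal E_\gamma$ is rotation invariant.

The error also reaches the second-layer kernel $\exp(-d^2/\sigma^2)$ of [13]. Fix $a$, $\sigma$, and $\gamma\le a^{-2C_0a}$. On the images of Theorem 2, this kernel tends to $1$ as $n\to\infty$, while its approximation is at most $e^{-1/\sigma^2}$.

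## 4 APPROXIMATE GAUSSIAN KERNEL

**Key theoretical question II.** How large must $D$ be before quasi-random frequencies can overtake random ones in the uniform kernel error?

**Theorem 4.** *There are $c,c'>0$ depending only on $\beta$ such that every $\beta$-structured $W$ has the following properties.*

1. *If $k\ge2$ is even, $k\le cn^{1/3}$, and $D\le(cn/k)^k$, then $\eta(W)\ge(c/k)^k$.*
2. *If $n$ is sufficiently large in terms of $\beta$ and $n^2\le D\le\exp(n^{1/3})$, then $\eta(W)\ge c'n/\sqrt D$.*

**Theorem 5.** *Let $n$ be sufficiently large and let $2\le k\le n^{1/5}$ be an integer.*

1. *$\eta(H_{n,D})\le(13/k)^k$ for all $D\ge n^{4k}$.*
2. *Some $\frac12$-structured $W$ with $D\le(2n)^k$ has $\eta(W)\le(13/k)^k$.*

**Implications of Theorems 4 and 5.** Theorem 4(2) exceeds the bound for random frequencies by a factor of order $\sqrt n$. Theorem 4(1) is sharp for its class. For fixed $k\ge3$ and $\beta\le1/2$, and large $n$, the best kernel error of a $\beta$-structured matrix with at most $n^k$ columns is $\exp(-k\log k+O_\beta(k))$. In particular, it does not tend to zero as $n\to\infty$.

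## 5 CONCLUSION, DISCUSSION, AND FUTURE WORK

The convergence theorem of [13] has a polynomial uniform rate for random frequencies. For Halton frequencies it does not, and Theorem 3 determines the exponent up to a constant factor in the stated range.

These are worst-case results with unoptimized constants, and they make no prediction about accuracy on a given dataset. The images in Theorem 2 have many pixels. They depend on $W$, and so on the outcome of any randomization. Proposition 1 does not cover Halton points with arbitrary digit permutations.

We leave open the exact constant in the Halton exponent, and whether Theorem 2 holds for all structured matrices under the weaker condition $n\ge a^{C_0}$.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

We begin with two facts about a $\beta$-structured matrix. Extending $f\in\mathbb C^D$ by zero to $G$ and applying Plancherel's identity gives
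$$\sum_\theta|\langle f,\theta\rangle|^2=\frac{|G|}D\|f\|^2\le\frac{\|f\|^2}\beta,\tag{1}$$
where $\theta$ runs over the characters of $G$.

Next, $|\sin y-y|\le y^2/2$. So for real $v$ with $\|v\|\le2$, any character $\chi$, and $\delta>0$,
$$|\langle\sin\delta v,\chi\rangle|\ge\delta|\langle v,\chi\rangle|-2\delta^2.\tag{2}$$
For an aligned row with its character, and $\delta\le\beta/4$, the right side is at least $\delta\beta/2$.

**Lemma 1.** *Let $A,B$ be positive operators of finite rank, and let $\Pi_A,\Pi_B$ be their spectral projections for $[0,\gamma]$. Then*
$$\frac{\|\Pi_A(A-B)\Pi_B\|_{\rm HS}}{2\gamma}\le\|\log(A+\gamma I)-\log(B+\gamma I)\|_{\rm HS}\le\frac{\|A-B\|_{\rm HS}}\gamma.$$

*Proof.* Work on the sum of the two ranges. Take orthonormal eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$, with eigenvalues $\lambda_i$ and $\mu_j$. For every real function $f$,
$$\|f(A)-f(B)\|_{\rm HS}^2=\sum_{i,j}(f(\lambda_i)-f(\mu_j))^2\langle u_i,v_j\rangle^2.$$
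The slope of $\log(\cdot+\gamma)$ is at most $1/\gamma$ on $[0,\infty)$ and at least $1/(2\gamma)$ on $[0,\gamma]$. ∎

**Lemma 2.** *Let $X_1,\dots,X_s$ be arbitrarily dependent random variables in $[-1,1]$ with $\frac1s\sum_l\mathbb EX_l\ge\alpha>0$. If $k\ge2$ is even and $s\ge64k^2/\alpha^2$, then the average of $\mathbb E\prod_{l\in S}X_l$ over all $k$-subsets $S$ is at least $(\alpha/2)^k$.*

*Proof.* Fix an outcome, and let $E_i$ be the average of $\prod_{l\in S}X_l$ over $i$-subsets. The $(s-k)$th derivative of $\prod_l(t+X_l)$, made monic, is $\sum_i\binom kiE_it^{k-i}$. By Rolle's theorem it equals $\prod_{i=1}^k(t+y_i)$ with real $y_i$. Thus $\prod_iy_i=E_k$, and the $y_i$ have mean $E_1$. Moreover,
$$\sum_i(y_i-E_1)^2=k(k-1)(E_1^2-E_2)=\frac{k(k-1)}{s(s-1)}\sum_l(X_l-E_1)^2\le\frac{k^2}s.$$
So $|y_i-E_1|\le\alpha/8$ for all $i$.

If $|E_1|>\alpha/8$, the $y_i$ share a sign. Otherwise all $|y_i|\le\alpha/4$. Since $k$ is even, both cases give
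$$E_k\ge(|E_1|-\alpha/8)_+^k-(\alpha/4)^k.$$
By Jensen's inequality, $\mathbb EE_k\ge(7\alpha/8)^k-(\alpha/4)^k\ge(\alpha/2)^k$. ∎

**Lemma 3.** *(a) If the $\omega_j$ are independent and $\mathbb E\|\omega_j\|^2=n$, then*
$$\mathbb E\sup_{\|z\|\le2}|\hat K(z)-\mathbb E\hat K(z)|\le8\sqrt{n/D}.$$

*(b) Suppose the moments of order at most $2k$ of real random variables $U,V$ differ by at most $\Delta$, and $\mathbb EV^{2k}\le\mathbb E(2g)^{2k}$ for a standard normal $g$. Then*
$$|\mathbb E\cos U-\mathbb E\cos V|\le\Delta+2(2e/k)^k.$$

*Proof.* (a) Symmetrize with independent signs $\xi_j$, at the cost of a factor $2$. The contraction principle [11, Theorem 4.12] removes a 1-Lipschitz function vanishing at zero from a Rademacher supremum, at the cost of another factor $2$. Applied to $\cos(\cdot)-1$, it leaves
$$4\,\mathbb E\sup_{\|z\|\le2}\Big|\frac1D\sum_j\xi_j\,\omega_j\cdot z\Big|\le8\sqrt{n/D}.$$

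(b) The Taylor polynomial of $\cos y$ of degree $2k-2$ has error at most $y^{2k}/(2k)!$. The difference is therefore at most $\sum_{i=1}^k\Delta/(2i)!+2\,\mathbb EV^{2k}/(2k)!\le\Delta+2\cdot2^k/k!$. ∎

The next lemma contains the main construction. A *signed $k$-subset* of a set of aligned rows is a pair $(S,\sigma)$ with $|S|=k$ and $\sigma\in\{\pm1\}^S$. Its character is $\theta_{S,\sigma}=\prod_{l\in S}\chi_l^{\sigma_l}$.

**Lemma 4.** *Let $W$ be $\beta$-structured and let $k\ge2$ be even. Put $\alpha=\beta^4/(256k)$ and $b=(\alpha/2)^k$. Let $\Lambda$ be a set of $s$ aligned rows with distinct characters, where $64k^2/\alpha^2\le s\le n/2$. Suppose that $R$ satisfies*
$$R^{1/8}\ge384/(\beta b)^2,\qquad DR^2\le\binom sk,\tag{3}$$
*and that no character belongs to more than a fraction $1/R$ of the signed $k$-subsets of $\Lambda$. Then some pair of images has*
$$\hat d\ge\min\Big\{1,\frac{\beta^2b^2}{64\sqrt\gamma}\Big\},\qquad d\le6R^{-1/4}\min\{1,\hat d\}.$$

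*Proof.* Put $\delta=\beta/(4\sqrt k)$, $M=\lceil R\rceil$, and
$$\tau=1/\lceil\gamma^{-1}R^{-1/4}\rceil,\qquad T=\tau/\gamma.\tag{4}$$
Then $1\le T\le R^{1/4}$, and either $T=1/\gamma$ or $T\ge R^{1/4}/2$.

Identify $\mathbb R^{2D}$ with $\mathbb C^D$ under the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$, so that $\hat\Phi(u)=(e^{i\omega_j\cdot u})_j$. For a finitely supported signed measure $\nu$, let
$$\mu(\nu)=\int\Phi\,d\nu,\qquad Q(\nu)=\int\Phi\otimes\Phi\,d\nu,\qquad F_\nu(\omega)=\int e^{i\omega\cdot u}d\nu(u).$$
Define the real-linear operator $\hat Q(\nu)$ in the same way from $\hat\Phi$. Let $P_\theta$ be the orthogonal projection onto the real plane $\mathbb C\theta$. With $j,j'$ independent uniform indices,
$$q(\nu,\theta):=\langle\hat Q(\nu),P_\theta\rangle_{\rm HS}=\int|\langle\hat\Phi(u),\theta\rangle|^2d\nu(u)=\mathbb E\big[F_\nu(\omega_j-\omega_{j'})\overline{\theta(j)}\theta(j')\big].\tag{5}$$

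*Step 1: one coordinate.* Let $\lambda_l$ be the uniform distribution on $\{\pm\delta e_l\}$. For $l\in\Lambda$, Eq. (2) gives
$$q(\lambda_l,\chi_l)=|\langle\cos\delta w_l,\chi_l\rangle|^2+|\langle\sin\delta w_l,\chi_l\rangle|^2\ge\delta^2\beta^2/4=4\alpha.$$
Choose $s$ coordinates outside $\Lambda$. Each such coordinate $l'$ has $\sum_{l\in\Lambda}q(\lambda_{l'},\chi_l)\le1/\beta$, by (1). Averaging over bijections $l\mapsto l'$, we find one with
$$\frac1s\sum_{l\in\Lambda}q(\lambda_{l'},\chi_l)\le\frac1{\beta s}\le\alpha.$$
The measures $h_l=(\lambda_l-\lambda_{l'})/2$ therefore satisfy $\frac1s\sum_lq(h_l,\chi_l)\ge\alpha$.

*Step 2: $k$ coordinates.* For a $k$-subset $S\subset\Lambda$, let $\nu_S$ be the convolution of the $h_l$, $l\in S$. It has mass $0$, total variation $1$, and rational weights. It is supported in the ball of radius $\delta\sqrt k\le1/4$.

If $l\in S\setminus S'$, exchanging coordinates $l$ and $l'$ negates $\nu_S$, fixes $\nu_{S'}$, and preserves $K$. Hence $K(u-v)$ and $K(u-v)^2$ both integrate to zero against $\nu_S\times\nu_{S'}$. That is, the vectors $\mu(\nu_S)$ are pairwise orthogonal, and so are the operators $Q(\nu_S)$. All have norm at most $1$.

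For the approximate kernel, apply Lemma 2 to the real variables
$$X_l=F_{h_l}(\omega_j-\omega_{j'})\,\mathrm{Re}\big(\overline{\chi_l(j)}\chi_l(j')\big).$$
By (5), $\mathbb EX_l=q(h_l,\chi_l)$, and $\mathbb E\prod_{l\in S}X_l$ is the average over $\sigma$ of $q(\nu_S,\theta_{S,\sigma})$. So $q(\nu_S,\theta_{S,\sigma})$ averages at least $b$ over all signed $k$-subsets. It never exceeds $1$. It is therefore at least $b/2$ for at least a fraction $b/2$ of them, which we call *good*.

*Step 3: collisions.* Call $\theta$ *popular* if it is the character of good pairs $(S,\sigma)$ with at least $M$ different sets $S$. By (3), the good pairs with unpopular characters form a fraction at most
$$|G|M\Big/\binom sk\le\frac2{\beta R}\le\frac b4$$
of all pairs. Hence there are at least $bR/4$ popular characters. Let
$$N=\lceil96T/(\beta b)^2\rceil\le128T/(\beta b)^2.$$
By (3), $N\le bR/4$, so we may choose distinct popular $\theta_1,\dots,\theta_N$. Let $\nu_i$ be the average of $\nu_S$ over $M$ sets witnessing that $\theta_i$ is popular. Then
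$$q(\nu_i,\theta_i)\ge b/2,\qquad\|\mu(\nu_i)\|\le M^{-1/2},\qquad\|Q(\nu_i)\|_{\rm HS}\le M^{-1/2}.\tag{6}$$

*Step 4: high rank.* For independent uniform signs $\xi_i$, put
$$\nu=\frac1N\sum_i\xi_i\nu_i,\qquad Z=\hat Q(\nu),\qquad Y=\sum_i\xi_iP_{\theta_i}.$$
Then $\mathbb E\langle Z,Y\rangle_{\rm HS}\ge b/2$ and $\mathbb E\|Z\|_{\rm HS}^2\le1/N$. So we can fix signs with
$$\langle Z,Y\rangle_{\rm HS}\ge\frac b4+\frac{b\sqrt N}4\|Z\|_{\rm HS}.$$
By (1), $Y$ has operator norm at most $1/\beta$. Its rank is at most $2N$, so $\|Y\|_{\rm HS}\le\sqrt{2N}/\beta$.

Let $Z'$ be the best Hilbert-Schmidt approximation of $Z$ of rank at most $6T$, obtained by truncating the singular value decomposition. Its trace norm is at most $\sqrt{6T}\|Z\|_{\rm HS}$. The choice of $N$ then gives $\langle Z',Y\rangle_{\rm HS}\le\frac{b\sqrt N}4\|Z\|_{\rm HS}$. Thus $\langle Z-Z',Y\rangle_{\rm HS}\ge b/4$, and
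$$\|Z-Z'\|_{\rm HS}\ge\frac{\beta b}{4\sqrt{2N}}\ge\frac{\beta^2b^2}{64\sqrt T}.\tag{7}$$

*Step 5: the images.* The positive and negative parts $\nu^\pm$ have equal mass, at most $1/2$. Complete $2\tau\nu^+$ and $2\tau\nu^-$ to probability measures by adding mass at the origin. All weights are rational. These measures are therefore the pixel distributions of two images $\mathbf x,\mathbf y$ of equal size, and their difference is $2\tau\nu$.

The covariance operator of a pixel distribution is $Q-\mu\otimes\mu$, with $\|\mu\|\le1$. By Lemma 1 and (6),
$$d\le\frac{2\tau\|Q(\nu)\|_{\rm HS}+4\tau\|\mu(\nu)\|}\gamma\le\frac{6T}{\sqrt R}.$$

Each of $\hat C_{\mathbf x},\hat C_{\mathbf y}$ is bounded above by $\hat\Phi(0)\otimes\hat\Phi(0)$ plus a positive operator of trace at most $\tau$. So each has at most $1+T$ eigenvalues above $\gamma$. Also, $\hat C_{\mathbf x}-\hat C_{\mathbf y}-2\tau Z$ has rank at most $2$. The compressed difference in Lemma 1 thus differs from $2\tau Z$ by an operator of rank at most $4+2T\le6T$. By (7),
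$$\hat d\ge\frac{2\tau}{2\gamma}\|Z-Z'\|_{\rm HS}\ge\frac{\beta^2b^2\sqrt T}{64}.$$
If $T=1/\gamma$, this is the stated bound. If $T\ge R^{1/4}/2$, it exceeds $1$ by (3). Finally, $d\le6R^{-1/4}$, and $d/\hat d\le384\sqrt T/(\beta^2b^2\sqrt R)\le R^{-1/4}$. ∎

***Proof of Theorem 1.*** For $\mathbf x=[z/2,-z/2]$ and $\mathbf y=[0,0]$, the operator $C_{\mathbf x}$ has rank at most one and $C_{\mathbf y}=0$. This gives
$$d=\log\Big(1+\frac{1-K(z)}{2\gamma}\Big),\tag{8}$$
and likewise for $\hat d$ and $\hat K$. By the mean value theorem, $\mathcal E_\gamma\ge\eta/(2+2\gamma)\ge\eta/4$.

For arbitrary images, let $\Gamma$ be the Gram matrix of the $2m$ columns of $m^{-1/2}[\Phi(\mathbf x)J_m,\Phi(\mathbf y)J_m]$. Let $\Pi_1,\Pi_2$ project onto the two blocks of $\mathbb R^{2m}$, and put $A_i=\Gamma^{1/2}\Pi_i\Gamma^{1/2}$. By polar decomposition, one isometry on the range of $\Gamma$ carries $(A_1,A_2)$ to $(C_{\mathbf x},C_{\mathbf y})$. Hence
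$$d=\|\log(A_1+\gamma I)-\log(A_2+\gamma I)\|_{\rm HS}.$$
The same holds with hats, and $\|\Gamma-\hat\Gamma\|_{\rm HS}\le2\eta$.

Ando's inequality [2] gives $\|A^{1/2}-B^{1/2}\|_4^2\le\|A-B\|_{\rm HS}$ for positive semidefinite matrices, where $\|\cdot\|_4$ is the Schatten norm. Also $\|\Pi_i\Gamma^{1/2}\|_4^2\le\operatorname{tr}A_i\le1$, and likewise with hats. Hölder's inequality yields $\|A_i-\hat A_i\|_{\rm HS}\le2\sqrt{2\eta}$. By Lemma 1,
$$|\hat d-d|\le4\sqrt{2\eta}/\gamma\le6\sqrt\eta/\gamma.$$
The statements on random frequencies follow from Lemma 3(a) and Markov's inequality. ∎

***Proof of Theorem 2.*** In case 2, first replace $a$ by $\lceil\log D/\log n\rceil\ge2$. This only strengthens the conclusion, and it ensures $D>n^{a-1}$. In that case Proposition 1 allows $\beta=10^{-3}$.

Put $k=4a$ and $s=\lceil\sqrt n\rceil$, and take $\alpha,b$ as in Lemma 4. For large $C_0$ we have $64k^2/\alpha^2\le s\le n/2$, $k\le n^{1/8}$, and $(s-k)/k\ge n^{1/3}$. In particular $\binom sk\ge n^{3a/2}$. Moreover, $384/(\beta b)^2\le a^{C_1a}$ for some $C_1=C_1(\beta)$.

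We apply Lemma 4 with $R=n^{h/3}$, for an integer $1\le h\le a/2$. The second inequality in (3) then holds, and the first holds if
$$n^{h/24}\ge a^{C_1a}.\tag{9}$$
For $C_0\ge C_1$, the conclusion of the lemma implies that of the theorem.

*Case 1, with at least $s$ distinct characters $\chi_l$.* Let $\Lambda$ consist of $s$ aligned rows with distinct characters, and take $h=1$. Then (9) holds for $C_0\ge24C_1$. Draw a signed $k$-subset one element at a time. Given the first $k-1$ elements, at most two of the $2(s-k+1)$ remaining choices produce a prescribed character. Its probability is thus at most $n^{-1/3}$, and Lemma 4 applies.

*Case 1, with fewer distinct characters.* Some character $\chi$ is shared by $N\ge\beta\sqrt n$ aligned rows. By aligning either the real or the imaginary parts of their Fourier coefficients, choose signs so that $v=\frac1N\sum\sigma_lw_l$ has $|\langle v,\chi\rangle|\ge\beta/2$. Note that $\|v\|\le2$.

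Let $z=\frac\beta{8N}\sum\sigma_le_l$. By (2),
$$1-\hat K(z)\ge\tfrac12\|\sin(\beta v/8)\|^2\ge\beta^4/2048=:c_1,$$
whereas $1-K(z)\le\|z\|^2/2\le n^{-1/2}$.

Define $\tau,T$ by (4) with $R=n^{1/3}$. Let $\mathbf x$ have a fraction $\tau/2$ of its pixels at $z$ and the rest at $0$. Let $\mathbf y$ have all its pixels at $0$. The only nonzero eigenvalue of $C_{\mathbf x}$ is $\tau(1-\tau/2)(1-K(z))$, and likewise with hats. Therefore
$$d\le Tn^{-1/2}\le n^{-5/12},\qquad\hat d\ge\log(1+c_1T/2)\ge\min\{1,c_1T/4\}.$$
Since $T=1/\gamma$ or $T\ge n^{1/12}/2$, both claims follow for large $C_0$.

*Case 2.* For $a<10$, case 1 applies after enlarging $C_0$. For $a\ge10$, take $h=\lfloor(a-1)/5\rfloor\ge a/10$. Then (9) holds for $C_0\ge240C_1$.

Let $\Lambda$ consist of $s$ rows with $p_l>2000$. By the proof of Proposition 1, they are aligned for $G=\mathbb Z/(1000D)\mathbb Z$, with
$$\chi_l(j)=e^{2\pi ijr_l/|G|},\qquad\Big|\frac{r_l}{|G|}-\frac1{p_l}\Big|\le\frac1{2|G|}.$$
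Suppose two different signed subsets of size at most $h$ had the same character. Then some sum $\sum c_l/p_l$, with between $1$ and $2h$ terms and all $c_l\in\{\pm1,\pm2\}$, would be within $h/|G|<hn^{-5h}\le n^{-4h}$ of an integer. This is impossible, because the sum is not an integer and its denominator is at most $p_n^{2h}\le n^{4h}$.

In particular, the $\chi_l$ are distinct. Furthermore, given the first $k-h$ elements of a random signed $k$-subset, at most one signed $h$-subset completes it to a prescribed character. The probability of that character is at most $\binom{s-k+h}h^{-1}\le n^{-h/3}$, so Lemma 4 applies. ∎

***Proof of Theorem 3.*** Suppose Theorem 2 applies in a sufficiently large dimension, with $a^{C_0a}\le e^{L/4}$. Since $\gamma^{-1/2}=e^{L/2}\varepsilon^{1/2}$, for large $L$ it gives
$$\mathcal E_\gamma\ge\tfrac12\min\{1,e^{L/4}\varepsilon^{1/2}\}>\varepsilon.\tag{10}$$
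Take $a=\lceil3cL/\log L\rceil$. Choosing $c$ small and then $C$ large ensures $2\le a\le L$ and $a^{C_0a}\le e^{L/4}$. In part 2 we have $e^{L/4}\le n$, so Theorem 2(1) and (10) prove the claim.

For the lower bound in part 1, suppose first that $D<n$. Choose $z$ of norm $2$ orthogonal to all the frequencies. By (8), $\hat d=0$ and $d\ge\log(1+(1-e^{-2})/2)>1/3$.

If $D\ge n$, use only images supported on the first $n'=\lfloor\sqrt n\rfloor$ coordinates. This shows $\mathcal E_\gamma(H_{n,D})\ge\mathcal E_\gamma(H_{n',D})$. We have $(n')^2\le D\le(n')^a$, and $n'\ge a^{C_0}$ because $a\le n^c$. Theorem 2(2) and (10) apply.

For the upper bound, take $k=\lceil3L/\log L\rceil\le n^{1/5}$. For large $L$ and $D\ge n^{4k}$, Theorem 1 and Theorem 5(1), proved below, give
$$\mathcal E_\gamma\le6(13/k)^{k/2}/\gamma\le e^{-L}/\gamma=\varepsilon.\qquad∎$$

***Proof of Theorem 4.*** (1) Let $s\ge\beta n$ be the number of aligned rows, and put $\delta=\beta/(4\sqrt k)$. By (2), there are unimodular $\zeta_l$ such that $g_l=\mathrm{Re}(\zeta_l\chi_l)$ satisfies $\langle\sin\delta w_l,g_l\rangle\ge\delta\beta/2$.

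For a $k$-subset $S$ of aligned rows, put
$$v_S=\prod_{l\in S}\sin\delta w_l,\qquad b_S=\max_\theta|\langle v_S,\theta\rangle|.$$
The product $\prod_{l\in S}g_l$ is an average of unimodular multiples of characters, so $b_S\ge\langle v_S,\prod_{l\in S}g_l\rangle$. Apply Lemma 2 to $X_l=g_l(j)\sin\delta w_l(j)$, with $j$ uniform and $\alpha=\delta\beta/2$. Its hypothesis $s\ge4096k^3/\beta^4$ holds for small $c$. Thus the average of $b_S$ is at least $(\delta\beta/4)^k$.

As a function of the frequency $\omega$, the product $v_Sv_{S'}$ is a combination of terms $\cos(\omega\cdot z)$ with $\|z\|\le2\delta\sqrt k\le2$, whose coefficients have absolute sum at most $1$. So $\langle v_S,v_{S'}\rangle$ is within $\eta$ of the corresponding Gaussian expectation. That expectation is $0$ for $S\ne S'$ and at most $\delta^{2k}$ for $S=S'$.

Assign each $S$ to a character attaining $b_S$, and let $M_\theta$ be the number of sets assigned to $\theta$. For suitable unimodular $c_S$, Cauchy-Schwarz gives
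$$\sum_{S\mapsto\theta}b_S\le\Big\|\sum_{S\mapsto\theta}c_Sv_S\Big\|\le\delta^k\sqrt{M_\theta}+M_\theta\sqrt\eta.$$
Summing over $\theta$ and dividing by $\binom sk=\sum_\theta M_\theta$, we obtain
$$(\delta\beta/4)^k\le\delta^k\sqrt{|G|\Big/\binom sk}+\sqrt\eta.$$
Here $|G|/\binom sk\le\beta^{-1}(c/\beta)^k$. For small $c$, the first term on the right is at most half of the left side. Hence $\eta\ge\frac14(\beta^4/(256k))^k\ge(c/k)^k$.

(2) We may assume $c\le1$. Let $k$ be the least positive even integer with $D\le(cn/k)^k$. The range of $D$ gives $4\le k=O_\beta(n^{1/3}/\log n)$. For large $n$, part 1 therefore applies and $c^3n/k^3\ge2$. By minimality, $D\ge(cn/k)^{k-2}$. Thus
$$\eta\sqrt D\ge(c/k)^k(cn/k)^{k/2-1}=\frac{c^5n}{k^5}\Big(\frac{c^3n}{k^3}\Big)^{k/2-2}\ge c^5n\,\frac{2^{k/2-2}}{k^5}\ge c'n.\qquad∎$$

***Proof of Theorem 5.*** (1) Use $B$ and $\tilde g$ from Lemma 5 in Appendix B. Fix $\|z\|\le2$, and put $U=\omega_j\cdot z$, with $j$ uniform, and $V=\tilde g\cdot z$. Since $\|z\|_1\le2\sqrt n$, that lemma bounds the differences of their moments up to order $2k$ by
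$$\Delta=2(18\sqrt n\,Bp_n\log D)^{2k}/D.$$
This is decreasing in $D$ for $D\ge n^{4k}$. With $p_n=O(n\log n)$, we get $\Delta\le2(Ck^3\log^5n/n)^k\le k^{-k}$ for large $n$.

Clipping preserves symmetry and decreases the even moments of each coordinate. Expanding $V^{2k}$ therefore shows that Lemma 3(b) applies. Some coordinate is clipped with probability at most $nD^{-2}$, so $|\mathbb E\cos V-K(z)|\le2nD^{-2}\le k^{-k}$. In total,
$$\eta\le2(2e/k)^k+2k^{-k}\le(13/k)^k.$$

(2) Let $n<2^r\le2n$. The dual BCH construction [1] gives $n$ characters $\chi_l$ of $G=\mathbb F_2^{rk}$, any $2k$ of which are independent uniform signs at a uniform point of $G$. Take $D=|G|$ and $\omega_{jl}=\chi_l(j)|g_{jl}|$, with independent standard normal $g_{jl}$.

For uniform $j$, the coordinates of $\omega_j$ are $2k$-wise independent standard normals. Lemma 3(b) with $\Delta=0$ gives $|\mathbb E\hat K(z)-K(z)|\le2(2e/k)^k$. Since $\sqrt{n/D}\le k^{-k}$, Lemma 3(a) gives
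$$\eta\le2(2e/k)^k+16k^{-k}\le(13/k)^k$$
with probability at least $1/2$. As $\mathbb E|g_{jl}|>1/2$, Chebyshev's inequality shows that all rows are aligned for $\beta=1/2$ with probability $1-O(n/D)$. For large $n$, some outcome has both properties. ∎

## APPENDIX B: THE STANDARD QUASI-RANDOM CONSTRUCTIONS

**Lemma 5.** *Let $W=H_{n,D}$ with $D\ge p_n$, and let $B=2\sqrt{\log D}$. Let $\tilde g$ be a standard Gaussian vector with each coordinate clipped to $[-B,B]$.*

*(a) On any $r\ge1$ coordinates, the empirical distribution function of the $t_j$ differs from the uniform one by at most $2(3p_n\log D)^r/D$.*

*(b) If $f$ is a monomial of degree $i$ involving $r$ coordinates, then*
$$\Big|\frac1D\sum_jf(\omega_j)-\mathbb Ef(\tilde g)\Big|\le\frac{2B^i(9p_n\log D)^r}D.$$

*Proof.* Let $s_l=\lfloor\log_{p_l}D\rfloor+1\le3\log D$. Each $t_{jl}\in(0,1)$ is a multiple of $p_l^{-s_l}$, and $D<p_l^{s_l}\le D^2$. Since $\psi(-B)\le D^{-2}$, all $|\omega_{jl}|\le B$.

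(a) Replace each interval $[0,y_l]$, $y_l<1$, by $[0,y_l')$, where $y_l'$ is the next larger multiple of $p_l^{-s_l}$. This preserves the count and changes the volume by at most $r/D$. Each new interval is a disjoint union of at most $p_ls_l$ intervals of the form $[up_l^{-v},(u+1)p_l^{-v})$.

Membership in such an interval prescribes $j$ modulo $p_l^v$. By the Chinese remainder theorem, membership in a product of such intervals prescribes one residue class. Its count therefore differs from $D$ times its volume by at most $1$. Summing over the products proves (a).

(b) For $|w|\le B$ and an integer $v\ge1$,
$$w^v=B^v-\int_{-B}^Bvy^{v-1}\mathbf 1[w\le y]\,dy.$$
This representation has total absolute weight $3B^v$, and $\mathbb P(\tilde g_l\le y)=\psi(y)$ for $|y|<B$. Multiply the representations over the $r$ coordinates and apply (a). ∎

***Proof of Proposition 1.*** Fix a regular row $w$ with points $t_j$.

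*Cases 1 and 2.* The product $w(j)\sin2\pi t_j$ is never positive, and it is at most $-0.47$ when $t_j\in[1/8,1/4]$. Hence $|\langle w,(e^{2\pi it_j})_j\rangle|\ge1/40$.

In case 1, $t_j=j\kappa+\kappa'$ modulo $1$. In case 2, if $p_l>2000$, the same holds up to an error $1/2000$, with $\kappa=1/p_l$ and $\kappa'=0$. This excludes only a bounded number of rows.

Take $G=\mathbb Z/(1000D)\mathbb Z$ and round $\kappa$ to the nearest multiple of $1/|G|$. The resulting character satisfies $|e^{2\pi it_j}-e^{2\pi i\kappa'}\chi(j)|\le2\pi/1000$ for $1\le j\le D$. Thus
$$|\langle w,\chi\rangle|\ge1/40-4\pi/1000>10^{-3}.$$

*Case 3.* Let $c_j=(\lfloor pt_j\rfloor+1/2)/p$. Then $e^{2\pi ic_j}$ is a unimodular multiple of a character $\chi$ of $\mathbb F_p^r$. Again $w(j)\sin2\pi c_j\le0$. For $t_j\in[1/8,1/4]$ we have $c_j\in[1/16,3/8]$, so this product is at most $-1/4$. Hence $|\langle w,\chi\rangle|\ge1/64$.

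*Regularity.* For $H_{n,D}$ with $D\ge n^2$, apply both parts of Lemma 5 with $r=1$. The errors tend to zero uniformly as $n\to\infty$.

For the last statement, $[1/8,1/4]$ contains at least $D/8-2\ge D/16$ of the intervals. The two extreme points have $w(j)^2\le D$, so together they contribute at most $2$ to $\|w\|^2$. For every other point, $w(j)^2$ is at most the mean of $(\psi^{-1})^2$ over the adjacent interval in the direction away from $1/2$. No interval is used twice, so these points contribute at most $1$. Thus $\|w\|^2\le3$. ∎

## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[2] T. Ando, "Comparison of norms |||f(A) − f(B)||| and |||f(|A − B|)|||," *Math. Z.*, vol. 197, 1988.

[3] H. Avron, V. Sindhwani, J. Yang, and M. W. Mahoney, "Quasi-Monte Carlo feature maps for shift-invariant kernels," arXiv:1412.8293; short version in *ICML*, 2014.

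[4] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, "On the relative error of random Fourier features for preserving kernel distance," arXiv:2210.00244, 2022.

[5] T. Dao, C. De Sa, and C. Ré, "Gaussian quadrature for kernel features," in *NIPS*, 2017.

[6] P. Gopalan, D. Kane, and R. Meka, "Pseudorandomness via the discrete Fourier transform," in *FOCS*, 2015.

[7] P. Gopalan and A. Yehudayoff, "Concentration for limited independence via inequalities for the elementary symmetric polynomials," *Theory of Computing*, vol. 16, 2020.

[8] A. Hinrichs, F. Pillichshammer, and S. Tezuka, "Tractability properties of the weighted star discrepancy of the Halton sequence," arXiv:1803.06101, 2018.

[9] Y. Huang and Z. Huang, "Randomized quasi-Monte Carlo features for kernel approximation," arXiv:2503.06041, 2025.

[10] Z. Huang, J. Sun, and Y. Huang, "Quasi-Monte Carlo features for kernel approximation," in *ICML*, 2024.

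[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] H. Q. Minh, "Estimation of Riemannian distances between covariance operators and Gaussian processes," arXiv:2108.11683, 2021.

[13] H. Q. Minh, M. San Biagio, L. Bazzani, and V. Murino, "Kernel methods on approximate infinite-dimensional covariance operators for image classification," arXiv:1609.09251, 2016.

[14] H. Q. Minh, M. San Biagio, and V. Murino, "Log-Hilbert-Schmidt metric between positive definite operators on Hilbert spaces," in *NIPS*, 2014.

[15] H. L. Montgomery, *Topics in Multiplicative Number Theory*. Springer, 1971.

[16] W. J. Morokoff and R. E. Caflisch, "Quasi-random sequences and their discrepancies," *SIAM J. Sci. Comput.*, vol. 15, 1994.

[17] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[18] A. B. Owen and Z. Pan, "Gain coefficients for scrambled Halton points," arXiv:2308.08035, 2023.

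[19] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NIPS*, 2007.

[20] B. K. Sriperumbudur and Z. Szabó, "Optimal rates for random Fourier features," in *NIPS*, 2015.
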